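# Fast and Slow Arc-Search on the Same Central Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang's arc-search algorithms for linear programming alternate a step along an ellipse with Newton steps that return to the central path. We construct two linear programs in $n$ variables with exactly the same primal-dual central path. Along it, the relative first and second derivatives of all coordinates are smaller than 2 in absolute value. For fixed small neighborhood parameters, a small tolerance $\epsilon$ and a start on the path, every return takes $O(\log\log(n/\epsilon))$ Newton steps on the first program. On the second, the return after the first arc takes $\Omega(n)$ steps for every admissible choice of step lengths, and this order is tight. For $n$ large in terms of $\epsilon$, another pair with a common central path has total counts $O_\epsilon(\log\log n)$ and $\Omega(n\log(1/\epsilon))$.

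**Keywords:** Arc-search, central path, lower bound, linear programming.

## 1 Introduction

The efficiency of a path-following algorithm is usually explained by the shape of the central path. For predictor-corrector algorithms in a narrow neighborhood, the iteration count is governed by a curvature integral along the path [11, 10]. The algorithm of [3] is within a factor $O(n^{1.5}\log n)$ of the least number of line segments needed to follow the path in a wide neighborhood.

Yang's arc-search algorithms [14] are motivated in the same way. They move along an ellipse until they are close to the boundary, and then recenter by a variant of the damped Newton method of Cartis and Gould [5]. Remark 2.3 of [14] notes that an arc makes progress independent of the dimension if the ratios $|\dot x_i/x_i|$, $|\dot s_i/s_i|$, $|\ddot x_i/x_i|$, $|\ddot s_i/s_i|$ are bounded, and reports that they stayed below 2 in experiments. Remark 2.4 reports that recentering took only a few Newton steps. One may therefore hope for a nearly dimension-free bound on the total work, at least when the ratios are bounded along the whole path.

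The known lower bounds leave room for this hope. Klee–Minty cubes with repeated constraints force about $\sqrt n$ iterations, up to logarithmic factors, by bending the path [6]. The exponential bounds of [2] also bend the path, over an enormous range of duality gaps. For a constant-factor reduction of the gap by long-step primal-dual algorithms, the best published lower bound we know is $\Omega(n^{1/3})$, due to Todd and Ye [12]. The classical upper bound is $O(n)$ [9, 13].

In this paper, we show that the central path does not determine the cost of recentering. We give two linear programs whose data differ in eight entries and whose central paths coincide. The common path is nearly straight, and the four ratios are below 2 on it. Recentering takes $O(\log\log(n/\epsilon))$ Newton steps on one program. After the first arc it takes $\Omega(n)$ steps on the other, whatever admissible step lengths are used (Theorem 3.1). The same construction separates the classical long-step algorithm (Corollary 3.1). If the bound 2 is dropped and $n$ is large in terms of $\epsilon$, the loss can be repeated $\Omega(\log(1/\epsilon))$ times (Theorem 3.2).

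These results assume exact arithmetic, fixed neighborhood parameters and a start on the central path. They concern the standard Newton direction with a common primal and dual step length. They do not apply to Yang's later narrow-neighborhood algorithm [15], or to the different centering methods of [1, 7].

Repeating constraints to give them weight is a device of [6]. Our folding constraints form a deformed cube in the manner of [8]; related uses of repeated folding appear in [4, 16]. The new ingredient is a way to hide them. Their input is a linear function that vanishes on the central path by Vieta's formula, but that Newton's method is forced to increase.

We write $x\circ s$ and $x/s$ for componentwise products and quotients, $e$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm. Unless stated otherwise, constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on the parameters $\sigma$ and $\theta$ introduced below.

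## 2 Two Linear Programs with the Same Central Path

Consider the primal-dual pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^T\lambda: A^T\lambda+s=c,\ s\ge0\},$$

where $A\in\mathbf R^{m\times n}$ has full row rank. A strictly feasible point has *products* $w=x\circ s$ and *duality measure* $\mu=x^Ts/n$. It is determined by its products, since two such points with the same $w$ satisfy

$$0=(x-x')^T(s-s')=-\sum_i w_i(s_i-s_i')^2/(s_is_i').$$

The point with $w=\mu e$ is the *center* $(x(\mu),\lambda(\mu),s(\mu))$. The wide neighborhood $\mathcal N(\theta)$ consists of the strictly feasible points with $w\ge\theta\mu e$.

All directions below solve a system

$$A\,dx=0,\qquad A^Td\lambda+ds=0,\qquad s\circ dx+x\circ ds=r. \tag{1}$$

The *Newton direction with target $\tau$* is the solution for $r=\tau e-w$.

### 2.1 Centering steps and arc steps

For feasible iterates, Algorithms 2.3 and 2.4 of [14] are the cases $\gamma=1$ and $\gamma=n^{-1/2}$ of the following algorithm.

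**Algorithm 2.1 (arc-search with centering).** Repeat Steps 1–4.

*Step 1 (centering).* Let $\mu_0$ be the current duality measure and let $\tau=\mu_0/2$. While $\|w-\tau e\|>\epsilon$, take a Newton step with target $\tau$. A step length in $(0,1]$ is *admissible* if the new point is strictly feasible and has $w\ge\theta\mu_0e$. The *exact line search* of [14] takes an admissible length minimizing $\|w-\tau e\|$.

*Step 2.* If $\mu_0<4\epsilon$, stop.

*Step 3.* Let $\bar\mu$ be the current duality measure. Obtain $(\dot x,\dot\lambda,\dot s)$ from (1) with $r=\bar\mu e$, and $(\ddot x,\ddot\lambda,\ddot s)$ from (1) with $r=-2\gamma\,\dot x\circ\dot s$.

*Step 4 (arc).* Move to $x-\dot x\sin\alpha+\ddot x(1-\cos\alpha)$, and likewise for $\lambda$ and $s$. Take the largest $\alpha\le\pi/2$ such that the arc stays above $(\sigma x,\sigma s)$ on $[0,\alpha]$.

**Assumptions:**

1. The parameters $0<\sigma\le1/100$ and $0<\theta\le\sigma^2/3$ are fixed.
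2. The initial point is the center with $\mu=1$.

The experiments in [14] use $\sigma=10^{-4}$. The bound on $\theta$ ensures that each centering starts with $w\ge\theta\mu_0e$. A larger $\theta$ only removes admissible steps, so our lower bounds cover it too. The algorithm is invariant under positive column scaling, and one such scaling turns Assumption 2 into the start $x=s=e$ of [14].

We call $\dot x/x,\dot s/s$ the *first ratios* and $\ddot x/x,\ddot s/s$ the *second ratios*. A point is *$\eta$-straight* if its first ratios lie in $[-\eta,1+\eta]$ and its second ratios lie in $[-\eta,\eta]$. At a center, $\dot x=\mu x'(\mu)$ and $\ddot x=\gamma\mu^2x''(\mu)$, and likewise for $s$. The ratios there depend only on the path.

The first lemma collects standard facts; see [13, 14] and [2, Lemma 2].

**Lemma 2.1** *(a) Along a Newton step with target $\tau\ge0$,*

$$w(\alpha)=(1-\alpha)w+\alpha\tau e+\alpha^2dx\circ ds,\qquad \mu(\alpha)=(1-\alpha)\mu+\alpha\tau, \tag{2}$$

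$$\|dx\circ ds\|_1\le\sum_i\frac{(\tau-w_i)^2}{2w_i},\qquad dx_i\,ds_i\le\frac{(\tau-w_i)^2}{4w_i}. \tag{3}$$

*(b) If both ends of a Newton step lie in $\mathcal N(\theta)$, so does the whole step.*

*(c) Let $t=\sin\alpha$ in Step 4. The new duality measure is $(1-t)\bar\mu$, the new point lies in $\mathcal N(\theta)$, and $t\le1-\sigma^2$. The next centering has its target in $[\sigma^2\tau/4,\,3\tau/4]$.*

**Proof:** The vectors $dx\circ\sqrt{s/x}$ and $ds\circ\sqrt{x/s}$ are orthogonal and have sum $(\tau e-w)/\sqrt w$. This gives (a).

For (b), write

$$w_i(\alpha)-\theta\mu(\alpha)=(1-\alpha)(w_i-\theta\mu)+\alpha(1-\theta)\tau+\alpha^2dx_ids_i.$$

This is nonnegative if $dx_ids_i\ge0$, and concave in $\alpha$ otherwise.

In (c), the formula for the measure follows from the orthogonality of primal and dual directions. Since Step 2 did not stop, $\epsilon\le\tau/2$, so the products before the arc lie in $[\tau/2,3\tau/2]$. The arc multiplies each product by at least $\sigma^2$. The remaining claims follow. ∎

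### 2.2 The construction

We describe a program $LP_\kappa$, $\kappa\in\{0,1\}$, through its dual. Thus $\lambda$ is the vector of variables below, $s$ is the vector of slacks, and $x$ is the vector of multipliers.

The variables are $v_1,v_2,v_3,u,\rho$, then $z_1,\dots,z_J$, and finally $\zeta_1,\dots,\zeta_L$. The case $L=0$ suffices until Section 3.4. Put

$$a=R\Big(Q^{-L}+(Q-1)\sum_{l=1}^LQ^{-l}\zeta_l\Big),\qquad g=2^{-L}+\sum_{l=1}^L2^{-l}\zeta_l,$$

so that the *scale* $a$ is the constant $R$ when $L=0$. Let $(\beta_1,\beta_2,\beta_3)=(0,2,3)$ and $d_{ij}=(\beta_j-\beta_i)a$. Let $\pi_{ij}=1$ for $i\le j$ and $\pi_{ij}=-1$ for $i>j$. Define

$$\ell=v_1+v_2+v_3-3u,\qquad y_1=\kappa\ell,\qquad y_j=2z_{j-1}-\rho\quad(2\le j\le J).$$

The objective is to minimize

$$N(v_1+v_2+v_3+u)+N'\rho+\sum_{j=1}^JC_jz_j+QN\sum_{l=1}^LQ^{-l}\zeta_l,\qquad C_j=M(2\cdot4^{J-j}-3^{J-j}),$$

subject to the following constraints.

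| Group | Constraint | Copies | Multiplier |
|---|---|---|---|
| core | $\pi_{ij}(v_j+d_{ij})\ge0$, $1\le i,j\le3$ | $N$ | $x_{ij}$ |
| core | $u\ge0$ | $N$ | $x_u$ |
| core | $\rho\ge0$ | $N'$ | $x_\rho$ |
| folds | $s_j^\pm=z_j\mp y_j\ge0$ | $1$ | $x_j^\pm$ |
| only if $L\ge1$ | $g\ge0$ | $QN$ | $x_g$ |
| only if $L\ge1$ | $\zeta_l\ge0$ and $1-\zeta_l\ge0$ | $N/H$ | $x_l^0$ and $x_l^1$ |

The two programs have the same $b$ and $c$. Their matrices differ in the eight coefficients of $v_1,v_2,v_3,u$ in $s_1^\pm$. The slacks determine the variables, so both matrices have full row rank. Since (1) has a unique solution, copies of a constraint keep equal multipliers throughout the algorithm. We consider only points with this symmetry.

The parameters are chosen in the following order. First,

$$W=2/\sigma^2,\qquad W_1=(\sqrt W+\theta^{-1/2})^2,\qquad M=\lceil80W_1\rceil .$$

Next, $R$ and $q$ are large integer constants (Lemmas 2.5 and 3.5), and $Q=q^3$. Then $\delta\le1/10$ is a small constant (Lemma 3.2). The integer $H$ is 1 if $L=0$. Otherwise $H\ge2L$ is large in terms of $L$ (Lemma 3.5). Finally, $N$ is a large multiple of $H$, $N\le N'\le2N$, and $J$ is the largest integer with $M4^J\le\delta N$.

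The freedom in $N'$ lets the number $n$ of constraints be any sufficiently large integer. We have $n\le(14+Q)N$ and $4^J=\Theta(n)$.

### 2.3 The common central path

Put $\xi_{ij}=\pi_{ij}x_{ij}$, $\Lambda_j=x_j^++x_j^-$, $D_j=x_j^+-x_j^-$ and $D_{J+1}=0$. The rows of $Ax=b$ that belong to $v_j,u,\rho,z_j$ read

$$\sum_i\xi_{ij}=1+f,\qquad x_u=1-3f,\qquad x_\rho=1-f',\qquad \Lambda_j=C_j+2D_{j+1}, \tag{4}$$

where $f=\kappa D_1/N$ and $f'=\sum_{j\ge2}D_j/N'$.

**Lemma 2.2** *Every feasible point has $\Lambda_j\ge M3^{J-j}$ and $|f|,|f'|\le\delta$.*

**Proof:** We have $\Lambda_J=M$ and $|\Lambda_j-C_j|\le2\Lambda_{j+1}$. Downward induction gives

$$M3^{J-j}\le\Lambda_j\le M(4^{J-j+1}-3^{J-j+1}).$$

Hence $\Lambda_1$ and $\sum_{j\ge2}\Lambda_j$ are both at most $M4^J\le\delta N$. ∎

**Lemma 2.3** *$LP_0$ and $LP_1$ have the same center for every $\mu>0$, and $\ell=0$ there.*

**Proof:** The program $LP_0$ is strictly feasible. For the slacks, take $\zeta_l=1/2$, small $v_j>0$, $u=\rho=1$, and successively large $z_j$. For the multipliers, take $x_j^\pm=C_j/2$, $x_u=x_\rho=x_g=1$, and positive $x_{ij}$ with $\sum_i\xi_{ij}=1$. The row of $\zeta_l$ can then be met by choosing $x_l^0-x_l^1$.

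Consider the center of $LP_0$ with parameter $\mu$. Here $f=0$, so $u=\mu$. By (4), each number $Y_j=v_j+\beta_ja$ solves

$$\sum_{i=1}^3\frac{\mu}{Y-\beta_ia}=1.$$

This is the cubic equation $P(Y)-\mu P'(Y)=0$, where $P(Y)=\prod_i(Y-\beta_ia)$. The constraints put $Y_1,Y_2,Y_3$ in the disjoint intervals $(0,2a)$, $(2a,3a)$, $(3a,\infty)$, so they are its three roots. By Vieta's formula their sum is $5a+3\mu$. Thus $\ell=0$.

Also $s_1^+=s_1^-$, so $D_1=0$. The parameter $\kappa$ enters the slacks only through $\kappa\ell$, and enters $Ax=b$ only through $\kappa D_1$. The point is therefore a center of $LP_1$ as well. ∎

By the *isolated block $j$* we mean the program of minimizing $v_j$ subject to its three core constraints, with $a$ held constant.

In $LP_0$, the constraints in $(u,\rho,z)$ are homogeneous and involve no other variable. We call them the *conic part*. If all its products equal $\mu$, then on this part (1) with $r=r_0e$ is solved by $dx=0$ and $ds=(r_0/\mu)s$. It follows by induction that throughout the algorithm on $LP_0$,

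$$w_i=\mu,\quad dx_i=0,\quad \dot x_i=\ddot x_i=\ddot s_i=0,\quad \dot s_i=s_i\qquad\text{on the conic part}. \tag{5}$$

The same relations hold at every center of $LP_0$.

**Lemma 2.4** *If $L=0$, all ratios at all centers are smaller than 2 in absolute value.*

**Proof:** By Lemma 2.3 and (5), it suffices to treat an isolated block. Its first ratios are orthogonal vectors in $\mathbf R^3$ with sum $e$. They equal $(e\pm p)/2$ for some $p$ with $\|p\|^2=3$, so their entries are at most $(1+\sqrt3)/2$ in absolute value.

The second ratios are orthogonal with sum $-\gamma(e-p\circ p)/2$. The squared norm of this sum is at most $(\sum_ip_i^4-3)/4\le3/2$. ∎

### 2.4 The Newton direction at the end of an arc

An arc that starts at a center stays in the hyperplane $\ell=0$. We now show that the next Newton direction points out of it.

Consider the three isolated blocks together with the program $\min\{u:u\ge0\}$. Scaling $v,u,a,\mu$ together changes nothing, so we start from $\mu=1$. The *arc point* $(t,h)$ is obtained by applying

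$$\phi\longmapsto\phi(1)-t\phi'(1)+h\phi''(1) \tag{6}$$

to each coordinate $\phi(\mu)$ of the central path. Step 4 has $t=\sin\alpha$ and $h=\gamma(1-\cos\alpha)$. Let $\mathcal D$ be the union of the two compact sets

$$\{\sigma\le t\le1-\sigma^2,\ 0\le h\le t^2/3\}\quad\text{and}\quad\{0.95\le t\le1-\sigma^2,\ h=1-\sqrt{1-t^2}\}.$$

**Lemma 2.5** *If $R$ is large enough, the following hold for all $a\ge R$ and $(t,h)\in\mathcal D$. The center with $\mu=1$ is $(1/400)$-straight. The arc point is strictly feasible and has $\ell=0$. Its Newton direction with any target $\tau\in[0,1-t]$ has $d\ell>0$.*

**Proof:** Fix a block $j$ and omit this index. For $i\ne j$ put $r_i=1/d_{ij}$, and let $S_k=\sum_{i\ne j}r_i^k$. The center satisfies

$$v=\mu F(v),\qquad F(v)=1+\sum_{i\ne j}\frac{vr_i}{1+vr_i},\qquad \xi_i=\frac{\mu r_i}{1+vr_i}\quad(i\ne j).$$

By the implicit function theorem, $v/\mu$ is analytic in $\mu/a$ near zero. For $\mu$ near 1,

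$$\begin{aligned}
v&=\mu+S_1\mu^2+(S_1^2-S_2)\mu^3+(S_1^3-3S_1S_2+S_3)\mu^4+O(a^{-4}),\\
\xi_i&=r_i\mu-r_i^2\mu^2+(r_i^3-S_1r_i^2)\mu^3+O(a^{-4}),
\end{aligned} \tag{7}$$

and these expansions may be differentiated in $\mu$. The map (6) replaces $\mu^k$ by $m_k=1-kt+k(k-1)h$.

Every slack and multiplier is a positive multiple of $1$ or $\mu$, times an analytic function of $\mu/a$ that equals 1 at zero. Since $m_0=1$ and $m_1\ge\sigma^2$, this proves straightness and strict feasibility for large $a$. The equation $\ell=0$ holds because (6) is linear.

The Newton equations of the block are $(v+d_{ij})\,d\xi_i+\xi_i\,dv=\tau-\xi_i(v+d_{ij})$. Divide by $v+d_{ij}$ and sum over $i$, using $\sum_i\xi_i=1$ and $\sum_id\xi_i=0$. The result is

$$dv=\frac{\tau F(v)-v}{1-U},\qquad U=\sum_{i\ne j}\frac{\xi_i}{1+vr_i}.$$

For $j=1,2,3$, the pairs $(ar_i)_{i\ne j}$ are $(-\frac12,-\frac13)$, $(\frac12,-1)$ and $(\frac13,1)$. With $K=5/(9a^3)$, summation over the three blocks gives

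$$\sum S_1=\sum(S_1^2-S_2)=\sum S_3=0,\qquad \sum S_1S_2=K,\qquad \sum S_1^3=3K.$$

Put

$$\chi_2=m_2-m_1^2=2h-t^2,\qquad \chi_3=m_3-3m_1m_2+2m_1^3=2t(3h-t^2).$$

From (7), the terms of each order in $1/a$ at the arc point are as follows.

| | order 0 | order 1 | order 2 | order 3, summed over $j$ |
|---|---|---|---|---|
| $v$ | $m_1$ | $m_2S_1$ | $m_3(S_1^2-S_2)$ | $0$ |
| $F$ | $1$ | $m_1S_1$ | $m_2S_1^2-m_1^2S_2$ | $2K(m_3-m_1m_2)$ |
| $U$ | $0$ | $m_1S_1$ | $-(m_2+m_1^2)S_2$ | $-K(m_3+m_1m_2)$ |
| $1/(1-U)$ | $1$ | $m_1S_1$ | $m_1^2S_1^2-(m_2+m_1^2)S_2$ | $K(m_1^3-3m_1m_2-m_3)$ |
| $F/(1-U)$ | $1$ | $2m_1S_1$ | $(m_2+2m_1^2)(S_1^2-S_2)$ | $K\chi_3$ |
| $v/(1-U)$ | $m_1$ | $(m_2+m_1^2)S_1$ | $(m_3+m_1m_2+m_1^3)(S_1^2-S_2)$ | $K(m_1\chi_3-\chi_2^2)$ |

Since $du=\tau-m_1$, the terms of orders 0, 1 and 2 cancel in $d\ell$. Uniformly in $t,h,\tau$,

$$d\ell=K\big[\chi_2^2-(m_1-\tau)\chi_3\big]+O(a^{-4}).$$

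On the first part of $\mathcal D$ we have $\chi_3\le0$ and $\chi_2^2\ge\sigma^4/9$. On the second part, $t^2=2h-h^2$ and $h\ge2/3$. There $\chi_2=h^2$, $\chi_3=2th(1+h)\le4h$ and $0\le m_1-\tau\le0.05$, so the bracket is at least $h(h^3-0.2)>0.06$. In both cases $d\ell>0$ for large $a$. ∎

For an arc point, let $\omega\in\mathbf R^{11}$ list the nine block products, followed by $1-t$ for each of $u$ and $\rho$. We will use the compact set

$$\mathcal K=\{(\omega,a)/(1-t):\ (t,h)\in\mathcal D,\ R\le a\le Rq^2\}.$$

## 3 Complexity Analysis

### 3.1 Upper bounds for centering

**Lemma 3.1** *Consider a centering in Algorithm 2.1 with exact line search, on any linear program, and let $w^0$ be its initial products.*

*(a) Suppose that, in every step, each index with $dx_ids_i\ne0$ belongs to a constraint with at least $G$ copies, all with equal multipliers. Then the number of Newton steps is*

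$$O\big(\|w^0/\tau-e\|^2/G+\log\log(n/\epsilon)\big).$$

*(b) In every case, the number of steps is $O(n\log n+\log\log(n/\epsilon))$.*

**Proof:** Divide all products by $\tau$. Put $r=w-e$, $\varrho=\|r\|/\sqrt G$ and $\Theta=1/(4\theta)$. Since $w\ge2\theta e$, (3) gives $\|dx\circ ds\|_1\le\Theta G\varrho^2$. The repetition of entries then gives

$$\|dx\circ ds\|_\infty\le\Theta\varrho^2,\qquad \|dx\circ ds\|\le\sqrt G\,\Theta\varrho^2.$$

By (2), every length up to $\alpha=\min\{1,1/(2\Theta\varrho),1/(2\Theta\varrho^2)\}$ is admissible. The line search therefore achieves

$$\varrho^+\le(1-\alpha)\varrho+\alpha^2\Theta\varrho^2\le(1-\alpha/2)\varrho .$$

While $\varrho\ge1/(2\Theta)$, each step decreases $\varrho^2$ by at least $1/(8\Theta^2)$. Afterwards $\Theta\varrho^+\le(\Theta\varrho)^2$. This proves (a).

For (b), the mean of $w$ is at most 2, so $\|r\|_1\le3n$. By (3),

$$\|dx\circ ds\|_1\le\Theta\|r\|_1\le\Theta\min\{3n,\sqrt n\|r\|\}.$$

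Hence $\alpha=1/(6\Theta n)$ is admissible and multiplies $\|r\|$ by at most $1-\alpha/2$. After $O(n\log n)$ steps $\|r\|\le1$, and (a) applies with $G=1$. ∎

### 3.2 A lower bound for arbitrary step lengths

The folds barely affect the core, so Newton's method must increase $\ell/\rho$ by a constant. This makes one slack oscillate $\Omega(\sqrt n)$ times. Each step lowers the corresponding product by about the square of the relative change in that slack, and this forces $\Omega(n)$ steps.

**Lemma 3.2** *Let the constant $\delta$ be small enough and let $n$ be large. Consider a point of $LP_1$ in $\mathcal N(\theta)$ with duality measure $\mu_0$ and core products $\omega^0\in\mathbf R^{11}$. Suppose that, for some number $a^*$:*

*(a) all products of the point are at most $W\mu_0$;*

*(b) $(\omega^0,a^*)/\mu_0$ is within distance $\delta$ of $\mathcal K$;*

*(c) $|a-a^*|\le\delta\mu_0$ at every strictly feasible point with all products in $[\theta\mu_0/2,W_1\mu_0]$.*

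*Then any sequence of Newton steps from this point, with targets in $[0,\mu_0]$, lengths in $(0,1]$ and iterates in $\mathcal N(\theta)$, needs $\Omega(n)$ steps to bring the duality measure below $0.9\mu_0$.*

**Proof:** Scale the slacks so that $\mu_0=1$. Parameterize the polygonal trajectory by the sum $T$ of the step lengths used so far. By (2), the duality measure is at least $1-T$. It suffices to show that reaching $T=T_0$ takes $\Omega(n)$ steps, for a constant $T_0\le1/10$ chosen below. We truncate the last step at $T_0$.

*The products stay bounded.* By Lemma 2.1(b), all products are at least $\theta/2$. By (2) and (3), along a step,

$$\sqrt{w_i(\alpha)}\le\sqrt{w_i}+\frac{\alpha(\tau-w_i)}{2\sqrt{w_i}}\le\sqrt{w_i}+\frac{\alpha}{\sqrt{2\theta}}.$$

Thus all products lie in $[\theta/2,W_1]$, and (c) applies along the trajectory.

Now (3) gives $\|dx\circ ds\|_1=O(n)$. Each core constraint has at least $N=\Omega(n)$ copies, so $dx_ids_i=O(1)$ on the core. By (2), the core products first satisfy $\omega(T)=\omega^0+O(T)$, and then

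$$\omega(T)=\omega^0+T(\bar\tau e-\omega^0)+O(T^2), \tag{8}$$

where $\bar\tau\in[0,1]$ is the average of the targets so far, weighted by step length.

*The input of the folds moves.* By (4),

$$\sum_i\frac{\omega_{ij}}{v_j+d_{ij}}=1+f,\qquad u=\frac{\omega_u}{1-3f},\qquad \rho=\frac{\omega_\rho}{1-f'}.$$

On the interval allowed for $v_j$, the sum on the left has negative derivative and takes all positive values. Hence $\ell/\rho=\Psi(\omega,a,f,f')$ for a fixed smooth function $\Psi$ on the set where $\omega>0$, $a>0$ and $|f|,|f'|<1/3$.

Let $(\hat\omega,\hat a)\in\mathcal K$ be the point given by (b). By Lemma 2.5, $\Psi(\hat\omega,\hat a,0,0)=0$. Differentiating the core equations in the direction $d\omega=\tau e-\hat\omega$, with $a$ fixed and $f=f'=0$, gives the Newton equations of that lemma. The derivative of $\Psi$ in this direction is therefore positive. By compactness it is at least a constant $c_1>0$, uniformly over $\mathcal K$ and $\tau\in[0,1]$.

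Write $\Psi(T)$ for the value along the trajectory. Taylor's formula, (8), (b), (c) and Lemma 2.2 give

$$|\Psi(T)|=O(T+\delta),\qquad \Psi(T)\ge c_1T-O(T^2+\delta),\qquad \rho=1+O(T+\delta).$$

The implied constants do not depend on $\delta$. Choose $T_0$ and then $\delta$ so small that

$$\Psi(T_0)-\Psi(0)\ge c_1T_0/2,\qquad\text{and}\qquad |\Psi|\le1,\quad \tfrac12\le\rho\le2\ \text{ on }[0,T_0]. \tag{9}$$

*The last fold oscillates.* Put $\Delta_j=(z_j-|y_j|)/\rho=\min\{s_j^+,s_j^-\}/\rho$. By Lemma 2.2,

$$0\le\Delta_j\le\frac{2W_1}{\Lambda_j\rho}\le\frac{3^{j-J}}{20}.$$

The map $\varphi(y)=2|y|-1$ is 2-Lipschitz and maps $[-1,1]$ onto itself. We have $y_1/\rho=\Psi$ and $y_{j+1}/\rho=\varphi(y_j/\rho)+2\Delta_j$. Its $(J-1)$-fold iterate therefore satisfies

$$|y_J/\rho-\varphi^{J-1}(\Psi)|\le\sum_{j<J}2^{J-j}\Delta_j\le1/10.$$

Consider the slack $s_J^-=\rho\,(2\max\{y_J/\rho,0\}+\Delta_J)$. It never exceeds $4.5$. It is at least $0.9$ when $\varphi^{J-1}(\Psi)=1$, and at most $0.1$ when $\varphi^{J-1}(\Psi)=-1$.

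The values $\pm1$ alternate on a grid of spacing $2^{2-J}$ in $[-1,1]$. By (9), the total variation of $s_J^-$ is $\Omega(2^J)$. Let $p_k$ be its relative change in step $k$. The slack is affine along each step, so

$$\sum_k|p_k|=\Omega(2^J). \tag{10}$$

*Counting the steps.* Let $w_k$ be the product $x_J^-s_J^-$ before step $k$, which has length $\alpha_k$ and target $\tau_k$. Put $\nu_k=\alpha_k(\tau_k-w_k)/w_k=O(\alpha_k)$. By (1), the relative change of $x_J^-$ is $\nu_k-p_k$. Hence

$$w_{k+1}=w_k(1+p_k)(1+\nu_k-p_k)\le w_k\big(1+\nu_k+\tfrac12\nu_k^2-\tfrac12p_k^2\big).$$

It follows that $\theta p_k^2/4\le w_k-w_{k+1}+O(\alpha_k)$. Summation gives $\sum_kp_k^2=O(1)$. By (10) and the Cauchy–Schwarz inequality, the number of steps is $\Omega(4^J)=\Omega(n)$. ∎

### 3.3 One expensive centering

The algorithm starts its arcs from approximate centers. The next lemma controls the resulting error independently of $n$.

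**Lemma 3.3** *Suppose that the ratios at the center with parameter $\tau$ are at most 2 in absolute value. Let a strictly feasible point satisfy $\|w-\tau e\|\le\eta\tau$ with $\eta\le1/2$. Then its ratios differ from those of the center by $O(\eta)$, with an absolute constant.*

**Proof:** Scale so that $\tau=1$ and the center is $(e,e)$. From $(x-e)^T(s-e)=0$ we get

$$\|\sqrt x-\sqrt s\|=\|\sqrt w-e\|\le\eta.$$

Also $(\sqrt{x_i}+\sqrt{s_i})^2=(\sqrt{x_i}-\sqrt{s_i})^2+4w_i$. Thus $x_i$ and $s_i$ lie between positive absolute constants, and $\|x-e\|+\|s-e\|=O(\eta)$. By orthogonality, a solution of (1) then has $\|dx\|+\|ds\|=O(\|r\|)$.

Mark the derivatives at the center by the subscript $c$. The differences $\dot x-\dot x_c$ and $\dot s-\dot s_c$ solve (1) with

$$r=(\bar\mu-1)e-(s-e)\circ\dot x_c-(x-e)\circ\dot s_c,$$

which has norm $O(\eta)$. The differences of the second derivatives solve (1) with

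$$r=-2\gamma(\dot x\circ\dot s-\dot x_c\circ\dot s_c)-(s-e)\circ\ddot x_c-(x-e)\circ\ddot s_c,$$

which therefore also has norm $O(\eta)$. Division by $x$ and $s$ finishes the proof. ∎

Call a number $\tau$ *$\eta$-critical* if there is an $a^*\in[R\tau,Rq^2\tau]$ with the following two properties.

- The center with parameter $\tau$ is $(1/200)$-straight, and its block ratios are within $\eta$ of those of the isolated blocks with scale $a^*$ and parameter $\tau$.
- Every strictly feasible point of $LP_1$ with all products in $[\theta\sigma^2\tau/4,W_1\tau]$ has $|a-a^*|\le\eta\tau$.

**Lemma 3.4** *There is a constant $\eta>0$ with the following property for large $n$. If a centering on $LP_1$ with an $\eta$-critical target $\tau\ge\epsilon/\eta$ ends, then the next centering takes $\Omega(n)$ Newton steps, for all admissible step lengths.*

**Proof:** Take $\eta\le\sigma^2/8$. Then Step 2 does not stop. By Lemma 3.3, the arc starts at a $(1/100)$-straight point if $\eta$ is small enough.

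For $\sin\alpha\le0.95$, every coordinate keeps at least the fraction $1-0.95\cdot1.01-0.01>\sigma$ of its value. Hence $0.95\le t\le1-\sigma^2$. It follows that $(t,h)\in\mathcal D$ for both values of $\gamma$, provided $n\ge16$.

The new duality measure is $\mu_0=(1-t)\tau(1+O(\eta))$, and it lies in $[\sigma^2\tau/2,\tau]$. No coordinate grows by a factor larger than $1.02$, so condition (a) of Lemma 3.2 holds.

By Lemma 3.3 and criticality, the core products divided by $\tau$ are within $O(\eta)$ of those of the arc point $(t,h)$ with scale $a^*/\tau$. This gives (b) for small $\eta$. The second property of criticality gives (c).

Admissible iterates lie in $\mathcal N(\theta)$, because their duality measure is at most $\mu_0$. Since $\epsilon\le\mu_0/4$, the centering cannot end while this measure exceeds $3\mu_0/4$. Lemma 3.2 now applies. ∎

**Theorem 3.1** *Under Assumptions 1 and 2, there is a constant $\epsilon_0>0$ with the following property. For every sufficiently large $n$, there are linear programs $LP_0$ and $LP_1$ with $n$ variables, $m=O(\log n)$ equations and integer data. They have the same $b$ and $c$, and their matrices differ in eight entries. For every $0<\epsilon\le\epsilon_0$ and both values of $\gamma$:*

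*(i) The programs have the same primal-dual central path, and all ratios along it are smaller than 2 in absolute value.*

*(ii) With exact line search, each centering takes $O(\log\log(n/\epsilon))$ Newton steps on $LP_0$ and $O(n+\log\log(1/\epsilon))$ Newton steps on $LP_1$.*

*(iii) With any admissible step lengths on $LP_1$, either the first centering never ends or the second takes $\Omega(n)$ Newton steps.*

**Proof:** Take $L=0$. Part (i) follows from Lemmas 2.3 and 2.4.

By Lemma 3.3 with $\eta=1/2$, the ratios at the start of every arc are $O(1)$ on both programs. With Lemma 2.1(c), this shows that every centering starts with $\|w^0/\tau-e\|^2=O(n)$. Now apply Lemma 3.1(a). On $LP_0$ we may take $G=N$, by (5). On $LP_1$ we take $G=1$. This proves (ii).

Since $a=R$ is constant, Lemma 2.5 and (5) show that the first target $\tau=1/2$ is $\eta$-critical with $a^*=R$. Lemma 3.4 gives (iii) with $\epsilon_0=\eta/2$. ∎

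**Remark 3.1** In this example, for each $i$, one of $x_i(\mu)$ and $s_i(\mu)$ is constant on $(0,1]$ up to a factor $1+O(1/R)$, and the other tends to zero. The line segment from the initial center to the limit of the path therefore has $w_i/\mu=1+O(1/R)$ throughout. A single segment in the wide neighborhood reaches an optimal solution of $LP_1$. The lower bound cannot be obtained by counting the segments needed to follow the path.

The separation also holds for the classical long-step algorithm [9, 13]. At duality measure $\mu_k$, this algorithm chooses a target $\tau_k\in[\sigma\mu_k,(1-\sigma)\mu_k]$. It then takes the longest Newton step of length at most 1 that stays in $\mathcal N(\theta')$, where $\theta\le\theta'<1$. Since $\sigma$ and $\theta$ may be arbitrarily small, this covers every fixed wide neighborhood and all centering parameters bounded away from 0 and 1.

**Corollary 3.1** *Let $L=0$ and let $n$ be large. Let $R$ be large enough, with constants now allowed to depend on $\theta'$. Started at the center with $\mu=1$, the long-step algorithm takes only full steps on $LP_0$. On $LP_1$ it needs $\Omega(n)$ iterations to reach $\mu<0.9\sigma$.*

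**Proof:** On $LP_0$ the conic part has $w_i=\mu$ and $dx_i=0$. By (2), the products of each block sum to $3\mu$. Hence $\xi_{jj}\ge1-6\mu/R\ge1/2$, so $v_j\le6\mu$ and $\xi_{ij}=O(\mu/R)$ for $i\ne j$.

In a block, the entries of $dx/x$ and $ds/s$ are $O(1)$, by the orthogonality used in Lemma 2.1. It follows that $dv_j/(v_j+d_{ij})=O(\mu/R)$ for $i\ne j$, and $d\xi_{jj}=-\sum_{i\ne j}d\xi_{ij}=O(\mu/R)$. Thus $dx\circ ds$ has entries $O(\mu^2/R)$. By (2), the full step stays in $\mathcal N(\theta')$ for large $R$.

The first direction is tangent to the common path, so the first step is the same on $LP_1$. It ends at the arc point $(t,h)=(1-\tau_0,0)\in\mathcal D$. Lemma 3.2 applies there with $\mu_0=\tau_0\ge\sigma$ and $a^*=R$. ∎

### 3.4 Many expensive centerings

We now use the variables $\zeta_l$. They make the scale $a$ decrease in stages, so that the same core and folds can be used $L+1$ times. Let $\eta$ be the constant of Lemma 3.4, and put

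$$I_k=[Q^{-k}q^{-2},\,Q^{-k}q^{-1}],\qquad k=0,\dots,L.$$

**Lemma 3.5** *Let $q\ge4/\sigma^2$ be a sufficiently large constant. For every $L\ge1$ there is an $H$, independent of $N$, such that every $\tau\in I_0\cup\dots\cup I_L$ is $\eta$-critical.*

**Proof:** Put $\tilde x_l^0=x_l^0/(QH)$ and $\tilde x_l^1=x_l^1/(QH)$. The row of $Ax=b$ that belongs to $\zeta_l$ is

$$\tilde x_l^0-\tilde x_l^1=\psi_l:=Q^{-l}\big(1-(1-Q^{-1})R\,\Gamma\big)-2^{-l}x_g,\qquad \Gamma=\sum_{i\ne j}|\beta_j-\beta_i|\,x_{ij}. \tag{11}$$

The product equations of the two bounds on $\zeta_l$ are

$$\tilde x_l^0\zeta_l=w_l^0/(QH),\qquad \tilde x_l^1(1-\zeta_l)=w_l^1/(QH). \tag{12}$$

Consider the square system formed by (11), (12), the equations of (4) for $v_j$ and $u$, and the product equations for the blocks, $u$ and $g$. Its unknowns are $v,u,\zeta$ and the corresponding multipliers. Its parameters are the products, $f$ and $1/H$. It does not otherwise involve $N$.

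Fix $k$. Let $\tau\in I_k$, let the products lie in $[\theta\sigma^2\tau/4,W_1\tau]$, and let $|f|\le1/10$. These parameters form a compact set.

*A solution at $1/H=0$.* Set $\zeta_l=0$ for $l\le k$ and $\zeta_l=1$ for $l>k$. Then $g=2^{-k}$ and $a=a^*:=RQ^{-k}\in[Rq\tau,Rq^2\tau]$. The block variables and $u$ are determined as in Lemma 3.2, and $x_g=2^kw_g$.

For large $q$ we have $\xi_{jj}\ge0.9-2W_1\tau/a^*\ge1/2$. Hence $v_j\le2W_1\tau\le a^*/2$ and $R\,\Gamma\le12RW_1\tau/a^*\le12W_1/q$. Moreover,

$$2^{k-l}w_gQ^l\le\frac{W_1}{q}\quad(l\le k),\qquad \frac{Q^{-l}}{2^{k-l}w_g}\le\frac{8}{\theta\sigma^2q}\quad(l>k).$$

Therefore

$$\psi_l=Q^{-l}(1+O(1/q))\quad(l\le k),\qquad \psi_l=-2^{k-l}w_g(1+O(1/q))\quad(l>k). \tag{13}$$

The constants here do not depend on $q$, $L$, $\delta$ or $\eta$. For large $q$, setting $\tilde x_l^0=\max\{\psi_l,0\}$ and $\tilde x_l^1=\max\{-\psi_l,0\}$ completes a solution.

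*Large finite $H$.* The Jacobian at this solution is nonsingular. Indeed, since $\psi_l\ne0$, the homogeneous linearization of (12) forces $d\zeta_l=0$ and forces the variation of the zero multiplier to vanish. The block variables, $u$, their multipliers and $x_g$ then have zero variation. Finally, (11) gives zero variation for the remaining multipliers.

The implicit function theorem gives a solution that is smooth in the parameters near $1/H=0$. For small $1/H>0$, all its slacks and multipliers are positive, by continuity and (12).

For fixed $f$, the system describes the points with prescribed products in a linear program. This program is obtained by deleting $\rho$ and the folds, and adjusting the costs of $v$ and $u$. Its positive solution is unique, so it agrees with any strictly feasible point of $LP_1$ that has these products and this $f$. By compactness, $a\to a^*$ uniformly as $H\to\infty$. This gives the second property of criticality.

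*The ratios.* On the central path, $f=0$ and all products equal $\tau$. By smoothness, the solution converges to the one at $1/H=0$ together with its first two derivatives in $\tau$, uniformly on $I_k$. In the limit, the blocks are isolated blocks with scale $a^*$, which are $(1/400)$-straight by Lemma 2.5.

The slack $g$ and the larger slack of each $\zeta_l$ tend to positive constants. The rescaled multiplier of the smaller slack tends to $|\psi_l(\tau)|$. On the central path, the error terms in (13) remain $O(1/q)$ after applying $\tau\,d/d\tau$ or $\tau^2d^2/d\tau^2$. This is because $\Gamma$ is an analytic function of $\tau/a^*$ that vanishes at zero, and $w_g=\tau$.

The limiting ratios of these coordinates are therefore within $O(1/q)$ of those of the functions $1$ and $\tau$. The same holds for their partners, since $x_is_i=\tau$. The conic part is covered by (5). For large $q$ and then large $H$, the first property of criticality follows. ∎

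**Theorem 3.2** *Under Assumptions 1 and 2, there are constants $c_0,\epsilon_1>0$ with the following property. For every $0<\epsilon\le\epsilon_1$ there are $n_0(\epsilon)$ and $C(\epsilon)$ such that, for every $n\ge n_0(\epsilon)$, there are linear programs $LP_0$ and $LP_1$ in $n$ variables with the same primal-dual central path. Their data differ in eight matrix entries, and for both values of $\gamma$:*

*(i) With exact line search, Algorithm 2.1 takes at most $C(\epsilon)\log\log n$ Newton steps in total on $LP_0$.*

*(ii) With any admissible step lengths, it takes at least $c_0\,n\log(1/\epsilon)$ Newton steps in total on $LP_1$.*

**Proof:** Let $L$ be the largest integer with $\epsilon\le\eta Q^{-L}q^{-2}$. For small $\epsilon_1$ we have $L\ge1$ and $L=\Theta(\log(1/\epsilon))$. Take $H$ from Lemma 3.5. The paths coincide by Lemma 2.3.

On $LP_0$, Lemma 3.1(a) applies with $G=N/H$, by (5). Every product either equals $\mu$ or occurs at least $G$ times, so it is at most $n\mu/G=O(H\mu)$. Each centering therefore takes $O(H^3+\log\log(n/\epsilon))$ steps. By Lemma 2.1(c), there are $O(\log(1/\epsilon))$ centerings. Since $H$ depends only on $\epsilon$, this proves (i).

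For (ii), we may assume that every centering ends. The targets start at $1/2$ and decrease by factors in $[\sigma^2/4,3/4]$ until one is below $2\epsilon$. Since $q\ge4/\sigma^2$, each of the disjoint intervals $I_0,\dots,I_L$ contains a target. These targets are $\eta$-critical and at least $\epsilon/\eta$. By Lemma 3.4, each is followed by a centering of $\Omega(n)$ steps, with a constant independent of $L$ and $H$. ∎

**Remark 3.2** By Lemmas 2.1(c) and 3.1(b), exact line search takes $O(n\log n\log(1/\epsilon))$ Newton steps on every linear program when $n\ge\log\log(1/\epsilon)$. Theorem 3.2(ii) is thus within a factor $O(\log n)$ of the worst case.

## 4 Conclusions

The same central path can belong to a program on which the algorithms of [14] recenter almost at once, and to a program on which one recentering needs $\Omega(n)$ Newton steps. Bounded derivative ratios make the arcs long. They cannot lower the cost of recentering below order $n$, and neither can a better line search within the neighborhood.

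The examples are degenerate and rely on repeated constraints, so they do not describe typical behavior. The bound 2 on the ratios is proved only for the pair in Theorem 3.1. We do not know whether $\Omega(n\log(1/\epsilon))$ steps can be forced with ratios bounded independently of $\epsilon$.
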